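# Stable Matchings, Unstable Training: Client Selection When Clients May Decline and Return

Claude

*Autonomous unpublished manuscript*

***Abstract*—Democratic federated learning lets clients decline to train and lets the server choose among those who accept. We ask whether training still settles when a client's answer depends on the model on offer. We study synchronous rounds of one stochastic gradient step, with clients who accept exactly when their loss is below a private threshold. Our statements about convergence and oscillation use Robbins–Monro step sizes.**

**We show that the two rights conflict when the server must fill $K\ge2$ equally weighted seats from more than $K$ clients. If it uses the stable matching for a strict ranking by speed or by loss, there are strongly convex quadratic losses in the plane on which the model oscillates forever, almost surely and from every initialization. Memory does not remove the conflict: for every margin, there is an instance on which no server can both converge and favour one given client over another by that margin in the long run. A memoryless server that always converges must give all willing clients equal chances, except possibly where its rule is discontinuous. The remedy is tenure. A server that fills vacancies by any preference, but never evicts a willing incumbent, converges on all smooth strongly convex instances with bounded noise and heterogeneity.**

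## I. Introduction

In federated learning (FL) [1], a server repeatedly selects a few clients to improve a shared model. Su, Li and Li [2] proposed *democratic federated learning*, in which participation needs the consent of both sides. Clients may decline, leave and return. The server ranks the willing clients by speed and statistical utility, and takes the best ones. The authors liken this process to stable matching [3].

A self-interested client, however, decides by looking at the model. The matching then determines the next model, and the model determines the next matching. The convergence bound in [2] does not model this loop, and it contains a non-vanishing heterogeneity term. It therefore leaves a basic question open: *if both sides exercise their rights, does the model settle at all?*

In this paper, we answer this question for clients who consent when their loss is below a threshold. We use synchronous rounds with one gradient step each, so the failures we find cannot be blamed on staleness or local drift. In the summary below, the server has $K\ge2$ equally weighted seats for $n>K$ clients, and step sizes are of Robbins–Monro type unless a rate is stated. Our contributions are as follows.

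- **Stable matching can oscillate.** For a strict ranking by speed or loss, there are quadratics of condition number 2 on which the model almost surely never settles. When $n\ge3K/2$, the amplitude is at least a constant times the heterogeneity $\sigma_G$ (Corollary 1).
- **Memory does not help.** For every $\delta>0$, there is one instance on which no seat-filling server, even one that knows the instance, can converge while seating client 1 more often than client 2 by a long-run margin $\delta$ in the rounds where it has a choice (Corollary 2).
- **Without memory, only the lottery works.** Wherever its rule is continuous, a convergent memoryless server obeys Luce's choice axiom [4]. If it fills its seats, this forces equal chances (Theorem 3).
- **Tenure restores convergence.** With smooth strongly convex losses and bounded noise and heterogeneity, vacancies may be filled arbitrarily if only finitely many willing incumbents are ever evicted. For non-convex losses and finite thresholds, we bound the gradient of the incumbents' loss, with an explicit charge per eviction and no error floor (Theorem 2).

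## II. Preliminaries and Related Work

Most analyses of unreliable participation measure error against a fixed global objective. Anarchic FL [5] lets clients choose when to train, at the price of an error term of order $\sigma_G^2$. Su *et al.* [6] determine the minimax error floor under adversarial dropouts, and Xiang *et al.* [7] remove the bias caused by non-stationary random availability. Loss-guided selection is used in Oort [8] and analyzed, up to a bias term, by Cho *et al.* [9]. A bound with a floor does not distinguish a biased limit from perpetual motion.

Our client model is that of MaxFL [10], where a model appeals to a client if its loss is below the client's threshold. The convergence theorem of [10] assumes that uniformly selected clients take part, and opting out is studied experimentally. Han *et al.* [11] study clients who leave permanently once satisfied. Yashwanth *et al.* [12] modify aggregation to retain rational clients.

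When users choose among learners of unlimited capacity, the total loss is a potential function [13], [14]. Our positive result adapts this idea to a limited number of seats. Oscillation under model-dependent data is known in performative prediction [15], and our hard instance borrows its mechanism from relay feedback systems [16]. To our knowledge, no earlier work determines which selection rules remain convergent when clients may decline and return.

## III. Federated Learning with Consent

**Client-Server Interaction.** Client $k\in[n]$ has a loss $f_k:\mathbb R^d\to[0,\infty)$ and a threshold $\theta_k\in[0,\infty]$. In round $t$, the server publishes $w_t$, and the *pool* of willing clients is
$$C_t=\{k: f_k(w_t)<\theta_k\}.$$
If the pool is empty, the model does not change. Otherwise the server chooses a probability vector $a_t$ supported on $C_t$, and sets
$$w_{t+1}=w_t-\eta_tG_t,\qquad G_t=\sum_k a_{t,k}\big(\nabla f_k(w_t)+\xi_{t,k}\big),\tag{1}$$
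where $\xi_{t,k}$ is gradient noise. Let $\mathcal F_t$ be the history before the clients compute in round $t$, and define
$$p_t=\mathbb E[a_t\mid\mathcal F_t],\qquad g_t=\sum_kp_{t,k}\nabla f_k(w_t).$$
We may include the server's current random draw in $\mathcal F_t$, in which case $p_t=a_t$.

**Client Selection.** A server is *seat-filling* if $a_t$ is always uniform on $\min(K,|C_t|)$ members of the pool. It is *memoryless* if $p_t$ is a fixed function $p(x,C_t)$ of the pool and the loss vector $x=(f_k(w_t))_k$. Fixed attributes such as speed may enter through the client's index.

A *stable-matching server* seats the best $\min(K,|C_t|)$ members of the pool under its ranking. This is the unique stable matching between its seats and the willing clients. We assume that the ranking is one fixed strict order on some nonempty open set of positive loss vectors. This holds for ranking by distinct speeds, by current loss, or by a sum of loss and speed scores, which is our idealization of the rule in [2].

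**A Three-Client Example.** Let $K=2$ and
$$f_k(w)=\tfrac12(w-c_k)^\top\mathrm{diag}(1,2)(w-c_k),$$
with $c_1=(-6,2)$, $c_2=(8,0)$ and $c_3=(-10,-2)$. The server's ranking is $1,2,3$. Client 1 has threshold 22, and the others always consent.

While client 1 is seated, training heads for $(1,1)$, where its loss is $25.5$, so it leaves. Clients 2 and 3 then steer toward $(-1,-1)$, where its loss is $21.5$, so it returns and evicts client 3.

This does not yet prove oscillation. With shrinking steps, a model can converge to the boundary of a client's consent region while the pool flickers. Our negative results have to exclude that possibility.

**Selection with Tenure.** A *committee server* keeps a committee $S_t\subseteq C_t$ of at most $M$ clients, nonempty whenever $C_t$ is, and known given $\mathcal F_t$. For fixed weights $\psi_k\in(0,1]$, it uses
$$p_{t,k}=\psi_k/W_t\quad(k\in S_t),\qquad W_t=\sum_{k\in S_t}\psi_k.$$
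An *eviction* in round $t$ is a client in $(S_{t-1}\cap C_t)\setminus S_t$. Algorithm 1 is a seat-filling committee server with $\psi_k=1$ and no evictions. It needs no knowledge of the thresholds.

> **Algorithm 1** Selection with tenure.
>
> **Require:** $K$ seats; committee size $M\ge K$; $S_{-1}=\emptyset$.
>
> **for** $t=0,1,\dots$ **do**
> 1. Publish $w_t$ and collect the pool $C_t$.
> 2. Set $S_t\leftarrow S_{t-1}\cap C_t$.
> 3. Add members of $C_t$, chosen by any rule, until $|S_t|=\min(M,|C_t|)$.
> 4. Seat $\min(K,|S_t|)$ members of $S_t$ uniformly at random, and apply (1) with equal weights.

**Key Differences from Related Work.** Our clients follow a fixed, self-interested rule and report honest gradients. Unlike in [11], they may return, and unlike in [13], [14], they compete for seats. The server in [2] can replace an incumbent when a better client appears, while Algorithm 1 makes the newcomer wait for a vacancy.

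## IV. Learning with Consent: Convergence Analysis

We use the usual assumptions, as in [2].

**Assumption 1** (Smoothness). *Each $f_k$ is $L$-smooth.*

**Assumption 2** (Noise). *Given $\mathcal F_t$ and $a_t$, each $\xi_{t,k}$ has mean zero and second moment at most $\sigma_L^2$.*

**Assumption 3** (Heterogeneity). *With $f=\frac1n\sum_kf_k$, we have $\|\nabla f_k(w)-\nabla f(w)\|\le\sigma_G$ for all $k$ and $w$.*

These give $\mathbb E[\|G_t-g_t\|^2\mid\mathcal F_t]\le\sigma^2:=\sigma_L^2+\sigma_G^2$. Step sizes are deterministic and positive. Unless stated otherwise, they satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. We write $\Gamma_N=\sum_{t<N}\eta_t$.

A server is *convergent* if $w_t$ converges almost surely for all strongly convex losses satisfying Assumptions 1–3, all thresholds, all initial models and all such step sizes.

We first prove four lemmas. The first two concern a planar system. Put
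$$H=\mathrm{diag}(1,2),\quad e=(1,1),\quad b=He=(1,2),\quad h=(-6,4),$$
$$\varphi(z)=\tfrac12z^\top Hz-\langle h,z\rangle,\qquad\Omega=\{z:\varphi(z)<0\}.$$
Then $\langle h,b\rangle=2$ and $\varphi(te)=\frac32t^2+2t$. In particular, $-e$ lies in the open ellipse $\Omega$. Define
$$D(z,u,\pi)=-H(z+e)+ub+\pi(h+b).$$

A *test function* is either a linear function $V$, with gradient $V'$, or $V=|\varphi|$, with $V'=-\nabla\varphi$ on $\Omega$ and $V'=\nabla\varphi$ elsewhere. Since $0\preceq H\preceq2I$, every test function satisfies
$$V(z')\ge V(z)+\langle V'(z),z'-z\rangle-\|z'-z\|^2.\tag{2}$$

**Lemma 1.** *There are absolute constants $T\ge4$ and $r,\varepsilon,\beta\in(0,1]$ such that every open disc $U$ of radius $r$ has a test function $V$ with the following properties.*

*(i) If $z\in U\cap\Omega$, then $\lambda(z):=\langle V'(z),b\rangle>0$, and $\langle V'(z),D(z,T,\pi)\rangle\ge\beta$ for all $\pi\in[0,1]$.*

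*(ii) If $z\in U\setminus\Omega$, then $\langle V'(z),D(z,u,0)\rangle\ge\beta$ for all $|u|\le\varepsilon$.*

*Proof.* For each $y\in\overline\Omega$, we find a bounded open neighbourhood, a test function and $\kappa>0$ such that, on that neighbourhood,
$$\langle V'(z),b\rangle\ge\kappa\ \ (z\in\Omega),\qquad\langle V'(z),-H(z+e)\rangle\ge\kappa\ \ (z\notin\Omega).\tag{3}$$

If $y\in\Omega$, take $V(z)=z_1$ and a neighbourhood inside $\Omega$.

If $y\in\partial\Omega\setminus\{0\}$, put $\nu=-H(y+e)$, which is nonzero. Were $\nu$ a negative multiple of $b$, we would have $y=te$ with $t>-1$, and $\varphi(y)=0$ would force $y=0$. So $\ell=b/\|b\|+\nu/\|\nu\|$ has positive inner product with both $b$ and $\nu$. Take $V=\langle\ell,\cdot\rangle$.

If $y=0$, take $V=|\varphi|$. Since $\nabla\varphi(0)=-h$, both expressions in (3) tend to $\langle h,b\rangle=2$ as $z\to0$.

Finitely many of these neighbourhoods cover $\overline\Omega$. For small $r$, every disc of radius $r$ that meets $\overline\Omega$ lies in one of them. On this finite family, $\kappa$ is bounded below and $V'$ is bounded. Hence (3) gives (i) for large $T$, and (ii) for small $\varepsilon$ and $\beta$.

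Now let $U$ be disjoint from $\overline\Omega$, with centre $y$. Put $r_0=\mathrm{dist}(-e,\partial\Omega)>0$, and require $r\le r_0/4$. Take $V=\langle\ell,\cdot\rangle$ with $\ell=-(y+e)/\|y+e\|$. For $z\in U$,
$$\langle\ell,-H(z+e)\rangle\ge\|y+e\|-2r\ge r_0/2.$$
This gives (ii) for small $\varepsilon$ and $\beta$, and (i) is vacuous. □

**Lemma 2.** *Let $z_t$ be an adapted planar process with increments $\Delta_t=z_{t+1}-z_t$ and $\mathbb E[\Delta_t\mid\mathcal F_t]=\eta_tD_t$. Let $U$ be a disc and $A$ a constant such that $\mathbb E[\|\Delta_t\|^2\mid\mathcal F_t]\le A\eta_t^2$ whenever $z_t\in U$. Let $V$ be a test function. Almost surely, if $z_t\in U$ for all large $t$, then*
$$\sup_N\sum_{t<N}\eta_t\langle V'(z_t),D_t\rangle<\infty.$$

*Proof.* The martingale $\sum_t\mathbf 1\{z_t\in U\}\langle V'(z_t),\Delta_t-\eta_tD_t\rangle$ is bounded in $L^2$, so it converges almost surely. The series $\sum_t\mathbf 1\{z_t\in U\}\|\Delta_t\|^2$ has finite expectation. Sum (2) along the trajectory, and use that $V$ is bounded on $U$. □

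The next two lemmas concern committee servers. Let $\bar\theta_k=\theta_k$ if $\theta_k$ is finite, and $\bar\theta_k=0$ otherwise. Put $\Theta=\max_k\bar\theta_k$ and, with $S_{-1}=\emptyset$,
$$P_t=\sum_{k\in S_{t-1}}\psi_k\big(f_k(w_t)-\bar\theta_k\big)\ \ge\ -M\Theta.$$
Let $J_t$ be $\Theta$ times the number of evictions in round $t$, plus the sum of $f_k(w_t)$ over the clients with $\theta_k=\infty$ who join the committee in round $t$.

**Lemma 3.** *Under Assumptions 1–3, if $\eta_t\le1/L$, then*
$$\mathbb E[P_{t+1}\mid\mathcal F_t]\le P_t+J_t-\tfrac12\eta_tW_t\|g_t\|^2+\tfrac12ML\sigma^2\eta_t^2.$$

*Proof.* First replace $S_{t-1}$ by $S_t$ in the sum, keeping $w_t$ fixed. A client who has left the pool has $f_k(w_t)\ge\theta_k$, so a nonnegative term is removed. A newcomer with a finite threshold adds a negative term. Each eviction raises the sum by at most $\Theta$, and any other newcomer raises it by at most $f_k(w_t)$. The sum is now at most $P_t+J_t$.

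Next replace $w_t$ by $w_{t+1}$. The function $\sum_{k\in S_t}\psi_kf_k$ is $W_tL$-smooth, with gradient $W_tg_t$ at $w_t$. Its expected change is therefore at most
$$-\eta_tW_t\|g_t\|^2+\tfrac12W_tL\eta_t^2\big(\|g_t\|^2+\sigma^2\big).$$
Finally, use $L\eta_t\le1$ and $W_t\le M$. □

**Lemma 4.** *Let $w_{t+1}=w_t-\eta_tg_t+\zeta_t$, where $\sum_t\zeta_t$ converges and $\sum_t\eta_t\|g_t\|^2<\infty$. Suppose there are a finite set $Z$ and $\mu>0$ such that, for every $t$, either $g_t=0$ or $\|g_t\|\ge\mu\,\mathrm{dist}(w_t,Z)$. Then $w_t$ converges.*

*Proof.* Fix $\rho>0$ such that distinct points of $Z$ are more than $4\rho$ apart. Call $w$ *far* if $\mathrm{dist}(w,Z)\ge\rho$. The sum of $\eta_t\|g_t\|$ over the rounds with $w_t$ far is at most $\sum_t\eta_t\|g_t\|^2/(\mu\rho)$, which is finite. Also $w_{t+1}-w_t\to0$.

Hence, after some time, every step is shorter than $\rho$, and $\|w_{t'}-w_t\|<\rho$ whenever $w_t,\dots,w_{t'-1}$ are all far. If every later iterate is far, the tail has diameter at most $\rho$.

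Otherwise a later iterate is within $\rho$ of some $y\in Z$. Each subsequent excursion starts within $2\rho$ of $y$ and stays within $3\rho$ of it, so it cannot approach another point of $Z$. That tail has diameter at most $6\rho$. Since $\rho$ can be arbitrarily small, the sequence is Cauchy. □

Our main negative result applies to any server, with any memory. The vector $v$ below measures how the server divides its weight among clients who are willing throughout.

**Theorem 1.** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Fix pools $\emptyset\ne C'\subsetneq C$, a vector $v\in[-1,1]^n$ supported on $C'$, a margin $\gamma\in(0,1]$, and a nonempty open set $X\subseteq(0,\infty)^n$.*

*Then there are thresholds and quadratic losses on $\mathbb R^2$, all with Hessian $\mathrm{diag}(1,2)$ and satisfying Assumption 3 for some $\sigma_G>0$, such that the pool is always $C$ or $C'$ and the following holds. Take any initial model, any noise satisfying Assumption 2, and any server for which*
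$$|\langle v,p_t\rangle|\le\varepsilon_0\gamma\quad\text{in every round with pool }C'\text{ and loss vector in }X.\tag{4}$$

*(a) Almost surely, if $w_t$ converges, then*
$$\limsup_{N\to\infty}\frac1{\Gamma_N}\sum_{t<N}\eta_t\,\mathbf 1\{C_t=C\}\big(\langle v,p_t\rangle-\gamma\big)<0.$$

*(b) Suppose also that $\langle v,p_t\rangle\ge\gamma$ in every round with pool $C$ and loss vector in $X$. Then, almost surely, every tail $\{w_t:t\ge t_0\}$ has diameter at least $c_0\gamma\sigma_G$.*

*Proof.* Take the constants of Lemma 1, and set $\varepsilon_0=\varepsilon/T$ and $c_0=r/(12T)$.

*The instance.* Fix $x\in X$. Let $h_k=(Tv_k/\gamma-1)b$ for $k\in C'$, and $h_k=h$ otherwise. Then $\|h_k\|\le3T/\gamma$. For $s>0$, define
$$f_k(w)=x_k+\tfrac12w^\top Hw-s\langle h_k,w\rangle.$$
Assumption 3 holds with $\sigma_G=6sT/\gamma$. Put $R=3T/\gamma+3$. Choose $s$ so small that all losses are nonnegative and the loss vector at $w=sz$ lies in $X$ whenever $\|z\|\le R+1$.

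Set $\theta_k=\infty$ on $C'$, $\theta_k=x_k$ on $C\setminus C'$, and $\theta_k=0$ elsewhere. Write $z_t=w_t/s$. For $k\in C\setminus C'$ we have $f_k(w_t)=x_k+s^2\varphi(z_t)$. So the pool is $C$ when $z_t\in\Omega$, and $C'$ otherwise.

*The drift.* By (1), $\mathbb E[z_{t+1}-z_t\mid\mathcal F_t]=\eta_tD_t$, where
$$D_t=\sum_kp_{t,k}h_k-Hz_t=D(z_t,u_t,\pi_t),\qquad u_t=\frac T\gamma\langle v,p_t\rangle,\quad\pi_t=\sum_{k\notin C'}p_{t,k}.$$
The second-moment condition of Lemma 2 holds on every disc. Let $U$ be an open disc of radius $r$ with rational centre $y$. We claim that some test function satisfies
$$\langle V'(z_t),D_t\rangle\ge\beta+\lambda(z_t)\,\mathbf 1\{z_t\in\Omega\}(u_t-T)\quad\text{whenever }z_t\in U,\tag{5}$$
where $\lambda$ is affine and nonnegative on $U\cap\Omega$.

If $\|y\|\le R$, the loss vector lies in $X$ throughout $U$. For $z_t\notin\Omega$, we have $\pi_t=0$, and $|u_t|\le\varepsilon$ by (4). Thus (5) follows from Lemma 1.

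If $\|y\|>R$, take $V(z)=-\langle y,z\rangle/\|y\|$ and $\lambda=0$. Whatever the weights,
$$\langle V',D_t\rangle\ge\|y\|-2r-3T/\gamma\ge1\ge\beta.$$

By Lemma 2, almost surely the following holds for all of these countably many discs: if $z_t\in U$ for all $t\ge t_0$, then
$$\sup_N\sum_{t_0\le t<N}\eta_t\Big(\beta+\lambda(z_t)\mathbf 1\{z_t\in\Omega\}(u_t-T)\Big)<\infty.\tag{6}$$

*Part (b).* Here $\lambda(z_t)(u_t-T)\ge0$ whenever $z_t\in U\cap\Omega$, so (6) contradicts $\sum_t\eta_t=\infty$. Hence no tail of $z_t$ lies in one of the discs. Every tail of $z_t$ therefore has diameter at least $r/2$, and $sr/2=c_0\gamma\sigma_G$.

*Part (a).* If $z_t$ converges, some tail lies in one of the discs. By (6), $z_t\in\Omega$ infinitely often. Along those rounds, $\lambda(z_t)$ tends to a limit $\lambda_\infty\ge0$. Since $u_t$ is bounded, dividing the sum in (6) by $\Gamma_N$ gives
$$\beta+\lambda_\infty\cdot\frac1{\Gamma_N}\sum_{t<N}\eta_t\mathbf 1\{z_t\in\Omega\}(u_t-T)\le o(1).$$
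So $\lambda_\infty>0$, and the average has upper limit at most $-\beta/\lambda_\infty$. Multiplying by $\gamma/T$ proves the claim. □

**Corollary 1.** *Let $2\le K<n$ and $m=\min(\lfloor K/2\rfloor,n-K)$. For every stable-matching server, there is an instance as in Theorem 1 on which, almost surely, every tail has diameter at least $c_0(m/K)\sigma_G$. If $n\ge3K/2$, this is at least $c_0\sigma_G/3$.*

*Proof.* Label the clients in ranking order on the open set $X$. Take $C=[n]$ and $C'=\{m+1,\dots,n\}$. The server seats $\{1,\dots,K\}$ from $C$, and $\{m+1,\dots,K+m\}$ from $C'$.

Let $v_k=m/(K-m)$ for $m<k\le K$, let $v_k=-1$ for $K<k\le K+m$, and let $v_k=0$ otherwise. Then $\langle v,p_t\rangle$ equals $m/K$ with pool $C$, and $0$ with pool $C'$. Apply Theorem 1(b) with $\gamma=m/K$. □

**Corollary 2.** *Let $2\le K<n$ and $\delta\in(0,1]$. There is one instance as in Theorem 1 on which every seat-filling server satisfies the following. Almost surely, if $w_t$ converges, then*
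$$\limsup_{N\to\infty}\frac1{\Gamma_N}\sum_{t<N}\eta_t\mathbf 1\{|C_t|>K\}\Big(\mathbf 1\{1\text{ is seated}\}-\mathbf 1\{2\text{ is seated}\}-\delta\Big)<0.$$

*Proof.* Include the server's draw in $\mathcal F_t$. Take $C'=[K]$, $C=[K+1]$, $v=(1,-1,0,\dots,0)$, $\gamma=\delta/K$ and $X=(0,\infty)^n$. With pool $C'$, everyone is seated, so (4) holds. Apply Theorem 1(a). □

Thus, with rounds weighted by step size, convergence forces two things on this instance. The server has a choice in a positive share of the rounds, and in those rounds client 1's advantage over client 2 is eventually below $\delta$.

We now turn to the positive result. Let $R_N$ count the evictions before round $N$.

**Theorem 2.** *Consider any committee server under Assumptions 1–3.*

*(a) Suppose all thresholds are finite. The losses need not be convex. For any step sizes $\eta_t\le1/L$,*
$$\sum_{t<N}\eta_t\,\mathbb E\Big[\frac{W_t}M\|g_t\|^2\Big]\le2\Theta\Big(1+\frac{\mathbb ER_N}M\Big)+L\sigma^2\sum_{t<N}\eta_t^2.$$
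*In particular, $\eta_t=1/(L\sqrt N)$ gives*
$$\frac1N\sum_{t<N}\mathbb E\Big[\frac{W_t}M\|g_t\|^2\Big]\le\frac{2L\Theta(1+\mathbb ER_N/M)+\sigma^2}{\sqrt N}.$$

*(b) Suppose the losses are strongly convex, with arbitrary thresholds. Almost surely, if there are finitely many evictions, then $w_t$ converges. Unless the pool becomes empty, the limit $w_\infty$ minimizes $\sum_{k\in S}\psi_kf_k$ for a committee $S$ that is used infinitely often, and $f_k(w_\infty)\le\theta_k$ for all $k\in S$.*

*In particular, Algorithm 1 is convergent.*

*Proof.* (a) Here $\sum_{t<N}J_t=\Theta R_N$. Sum Lemma 3 over $t<N$, and use $P_0=0$ and $P_N\ge-M\Theta$.

(b) We use the Robbins–Siegmund theorem [17]. It states that if $Y_t,A_t,B_t\ge0$ are adapted and $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+A_t-B_t$, then $\sum_tB_t<\infty$ almost surely on the event $\sum_tA_t<\infty$.

A client with an infinite threshold can leave the committee only by eviction. So if evictions are finite in number, only finitely many $J_t$ are nonzero. Apply the theorem to $Y_t=P_t+M\Theta$, starting once $\eta_t\le1/L$ for good. Since $W_t\ge\min_k\psi_k$ unless the committee is empty, in which case $g_t=0$, we obtain $\sum_t\eta_t\|g_t\|^2<\infty$.

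The martingale $\sum_t\eta_t(G_t-g_t)$ is bounded in $L^2$ and so converges. Let $Z$ be the finite set of minimizers of $\sum_{k\in S}\psi_kf_k$ over nonempty $S\subseteq[n]$. If all losses are $\mu$-strongly convex, then $\|g_t\|\ge\mu\,\mathrm{dist}(w_t,Z)$ whenever the committee is nonempty. Lemma 4 shows that $w_t$ converges.

If the pool is never empty, $\sum_t\eta_t=\infty$ gives a subsequence on which $g_t\to0$ and the committee is a fixed set $S$. The remaining claims follow by continuity. □

Finally, we consider memoryless servers. Call $x\in(0,\infty)^n$ *regular* if $p(\cdot,C)$ is continuous at $x$ for every pool $C$.

**Theorem 3.** *(a) A convergent memoryless server satisfies Luce's choice axiom at every regular $x$: for all $\emptyset\ne C'\subsetneq C$, the restriction of $p(x,C)$ to $C'$ is a scalar multiple of $p(x,C')$.*

*(b) If such a server is also seat-filling with $K\ge2$, then at every regular $x$ all members of a pool are seated with equal probability. Conversely, the uniform lottery is convergent.*

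*(c) Suppose a memoryless server ignores the losses and gives every member of the pool positive expected weight. It is convergent if and only if there are constants $\psi_k>0$ with $p_k(C)=\psi_k/\sum_{l\in C}\psi_l$ for all $k\in C$.*

*Proof.* (a) Suppose the axiom fails at $x$. Then some $v\in[-1,1]^n$ supported on $C'$ satisfies $\langle v,p(x,C')\rangle=0$ and $\langle v,p(x,C)\rangle=2\gamma>0$. By continuity, the hypotheses of Theorem 1(b) hold on a neighbourhood $X$ of $x$. So the server is not convergent.

(b) Pools of size at most $K$ are seated in full. If $|C|>K$ and $k,l\in C$, choose $C'\subset C$ of size $K$ containing both. Then $p(x,C')$ is uniform, and (a) gives $p_k(x,C)=p_l(x,C)$. The uniform lottery is Algorithm 1 with $M=n$.

(c) For necessity, apply (a) with $C=[n]$ and take $\psi=p([n])$. For sufficiency, scale $\psi$ into $(0,1]^n$ and take $S_t=C_t$. This committee server never evicts, so Theorem 2(b) applies. □

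These results locate the source of the conflict. A client who leaves voluntarily has no surplus $\theta_k-f_k$ left, and a client who joins has a positive one. Voluntary moves and training therefore both tend to increase the committee's total surplus. Eviction is the one change of membership that can destroy surplus, and it can do so again in every cycle.

Neither right causes trouble alone. If clients never decline, a ranking by speed never evicts, and Theorem 2 applies. If the server does not discriminate, Theorem 3(b) applies.

## V. Comparisons of Selection Rules

We report no experiments, and instead apply the theorems to familiar rules. The table assumes $2\le K<n$. "No" means that the rule oscillates on some strongly convex quadratic instance.

| Rule applied to the pool | Convergent? | Reason |
|---|---|---|
| $K$ uniform seats, equal weights | Yes | Theorem 3(b) |
| $K$ independent draws proportional to data size, equal weights | Yes | Theorem 3(c) |
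| Best $K$ by distinct speeds or by loss | No | Corollary 1 |
| The $K$ highest losses among more than $K$ random candidates [9] | No | Theorem 3(b) |
| $K$ uniform seats, averaged by data size | Not in general | Theorem 3(c) |
| Any ranking, with tenure | Yes | Theorem 2 |

The fifth row is ordinary federated averaging with one local step. Take $K=2$ and data sizes $1,1,2$. With all three clients willing, the expected weights are $(5,5,8)/18$. Without client 2, clients 1 and 3 have weights $(1,2)/3$. Since $5:8\ne1:2$, the choice axiom fails. Normalizing over the selected clients is thus enough to allow oscillation.

The evaluation in [2] also mentions a blacklist for clients who refuse. A permanent ban avoids the cycle of Section III, but it does so by revoking the right to return. Tenure keeps that right, and asks only that a returning client wait for a vacancy.

## VI. Concluding Remarks

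With threshold consent and equally weighted seats, a server that always takes its best willing clients can keep the model moving forever. Lotteries avoid this by giving up the server's preferences, and tenure avoids it by exercising them only when a vacancy opens.

The negative results are worst-case statements, and their constants are not optimized. Corollary 2 and Theorem 3(b) rely on pools that can shrink to exactly $K$ clients, whereas Corollary 1 does not. The limit under tenure is optimal for a committee, and need not be optimal for the whole population. We have not analyzed stale updates or multiple local epochs, both of which the full system of [2] uses.
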